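\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Rel}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Derivative-dependent symmetries of Herglotz problems]{%
Derivative-dependent Noether symmetries of regular higher-order
variational problems of Herglotz type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study infinitesimal Noether symmetries that depend on derivatives, for
Herglotz problems of order $n\ge2$ in $m$ unknowns with a smooth regular
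Lagrangian on a connected domain. Symmetries of order at most $2n-1$ locally
form an infinite-dimensional space. For $n-1\le k\le 2n-2$, we prove that
those of order at most $k$, modulo trivial ones, form a finite-dimensional
space, and we find the exact maximum of its dimension. For $m=1$ and $k=2n-2$
the maximum is $F_{2n+2}+2n+2$, where $F_j$ are the Fibonacci numbers; the
first value is Cartan's $14$. For $n\ge3$, a problem that attains the maximum
is locally equivalent to a free problem
$\dot z=\frac12\ip{x^{(n)}}{x^{(n)}}$. The scalar free problem has a symmetry
of order at most $n$ whose characteristic depends on the action $z$ exactly
when $n=2$, $3$ or $5$.
\end{abstract}

\maketitle


\section{Introduction}

In the variational principle of Herglotz \cite{Herglotz}, the action is the
solution of a differential equation. Its version of order $n$ is the problem
\begin{equation}
\label{Hn}
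\tag{$H_n$}
\begin{gathered}
z(b)\longrightarrow\text{extr},\\
\dot z(t)=L\bigl(t,x(t),\dot x(t),\ldots,x^{(n)}(t),z(t)\bigr),
\quad t\in[a,b],\qquad z(a)=\gamma,
\end{gathered}
\end{equation}
where $x(t)\in\R^m$. If $L$ does not contain $z$, this is the classical problem
of extremizing $\int_a^bL\,dt$. The simplest example is the \emph{free problem}
\begin{equation}
\label{free}
\tag{$H_n^0$}
\dot z=\tfrac12\ip{x^{(n)}}{x^{(n)}},
\end{equation}
where $\ip{\cdot}{\cdot}$ is a nondegenerate symmetric bilinear form on $\R^m$.

Noether's theorem \cite{Noether} was carried over to first-order Herglotz
problems by Georgieva and Guenther \cite{GG}, and to \eqref{Hn} by Santos,
Martins and Torres \cite{SMT}; see \cite{GTF} for recent work on the resulting
conservation laws. As in Noether's original paper, the transformations in
\cite{SMT} may depend on derivatives of $x$. This raises the question of what
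that freedom yields. How many conservation laws come from symmetries of a
given differential order, and which problems have the most?

The known sharp bounds concern symmetries that generate transformation groups
of a finite-dimensional space. Let $m=1$ and $\partial^2L/\partial(x^{(n)})^2\ne0$.
For $n=2$, Cartan \cite{Cartan} showed that the vector fields in the variables
$(t,x,\ldots,x^{(n)},z)$ that preserve $\dot z=L$, called internal symmetries,
form a space of dimension at most $14$. The free problem has the exceptional
Lie algebra $G_2$, which Anderson, Kamran and Olver \cite{AKO} identified with
its first-order generalized symmetries; its higher symmetries were studied by
Kersten \cite{Kersten}. For $n\ge3$ the sharp bound on internal symmetries is
$2n+5$, by Doubrov and Zelenko \cite{DZ1,DZ2} and Anderson and Kruglikov
\cite{AK}. For classical problems see also \cite{GL}. Symmetries of bounded
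higher order need not form a Lie algebra, and these results do not bound them.

We answer the question for smooth regular Lagrangians, for all $n\ge2$ and
$m\ge1$, and for all orders $k\ge n-1$. At order $2n-1$ there are locally
infinitely many independent symmetries. For $n-1\le k\le 2n-2$ their number is
at most an explicit integer $B(n,m,k)$, and the free problem attains this
bound. For $m=1$ the first values are as follows.
\[
\begin{array}{l|rrrrrr}
n&2&3&4&5&6&7\\ \hline
\text{internal symmetries \cite{Cartan,DZ1}}&14&11&13&15&17&19\\
\text{order at most }n&14&29&20&48&35&56\\
\text{order at most }2n-2&14&29&65&156&391&1003
\end{array}
\]
The last row is $F_{2n+2}+2n+2$. Thus Cartan's $14$, which is an exception
among internal symmetries, is the first term of a uniform sequence. The middle
row counts a class containing the generators of all smooth transformations
allowed in \cite{SMT}. It is irregular because, for $n=2,3,5$ and for no other
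$n\ge2$, the scalar free problem has symmetries in this class that displace
the trajectory by an amount depending on the action. Finally, for $n\ge3$ we
prove that equality in the bound, for a single $k$, forces the problem to be
locally free.

Several tools are borrowed. The comparison with a graded model follows the
theory of filtered manifolds \cite{Morimoto}. The description of multilinear
forms by polynomials vanishing on diagonals is the functional model of
Stoyanovsky and Feigin \cite{SF}, where it leads to the Rogers--Ramanujan
identities. For the related description of nonlinear operators that preserve a
space of polynomials, without a variational condition or an action variable,
see \cite{GKM}. The equality case uses the invariants of linear differential
equations of Wilczynski and Se-ashi \cite{Seashi}, in the gauge of Drinfeld and
Sokolov \cite{DS}. For scalar Lagrangians independent of $z$, the step from
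vanishing invariants to the free problem is a theorem of \cite{DZ2}.

Section~\ref{sec:prelim} fixes the notation and states the two results that we
quote. Section~\ref{sec:main} contains the correspondence between symmetries
and conservation laws (Theorem~\ref{thm:corr}), the solution of the free
problem (Theorem~\ref{thm:free}), the sharp bound (Theorem~\ref{thm:bound}) and
the case of equality (Theorem~\ref{thm:rigid}). Section~\ref{sec:conc} gives
the conclusions.


\section{Preliminaries}
\label{sec:prelim}

Throughout, $n\ge2$, $M=2n-1$, and $x_j$ is the variable that stands for
$x^{(j)}$. The Lagrangian is $C^\infty$ on a connected open set $\Omega$ of
points $(t,x_0,\ldots,x_n,z)$. It is \emph{regular}: the matrix $g=L_{x_nx_n}$
is invertible. The variables $x_j$ with $j>n$ range over $\R^m$. All functions
are smooth and depend on finitely many variables. A function has \emph{order at
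most $k$} if its partial derivatives in $x_j$ vanish for $j>k$. It may depend
on $t$ and $z$. Put
\[
D=\partial_t+\sum_{j\ge0}x_{j+1}\cdot\partial_{x_j}+L\,\partial_z,
\qquad \nabla=D-L_z,
\]
and
\[
p_n=L_{x_n},\qquad p_j=L_{x_j}-\nabla p_{j+1}\quad(1\le j<n),\qquad
E=L_{x_0}-\nabla p_1 .
\]
For every $\R^m$-valued function $Q$, these definitions give
\begin{equation}
\label{parts}
\sum_{j=0}^nL_{x_j}\cdot D^jQ=E\cdot Q+\nabla\sum_{j=1}^np_j\cdot D^{j-1}Q .
\end{equation}

\begin{definition}[Extremal]
An \emph{extremal} of \eqref{Hn} is a smooth solution of $\dot z=L$, $E=0$.
No boundary conditions are imposed.
\end{definition}

Along an extremal, let $\psi>0$ solve $\dot\psi=-L_z\psi$. Up to a constant
factor, the Pontryagin multipliers of \cite{SMT} are $\psi_z=\psi$ and
$\psi_j=-\psi p_j$, and $E=0$ is the Euler--Lagrange equation given there.

For $j<n$, the function $p_j$ equals $(-1)^{n-j}gx_{2n-j}$ plus terms of lower
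order, and $E$ equals $(-1)^ngx_{2n}$ plus terms of lower order. Hence the
\emph{phase space} $\mathcal P=\Omega\times\R^{m(n-1)}$ of points
$(t,x_0,\ldots,x_M,z)$ also has the local coordinates
$(t,x_0,\ldots,x_{n-1},z,p_1,\ldots,p_n)$. The derivatives $\partial_{p_j}$
refer to these. Extremals are the integral curves of a vector field $\Gamma$
on $\mathcal P$, and on functions on $\mathcal P$ we have
\begin{equation}
\label{DGamma}
D=\Gamma-E\cdot\partial_{p_1}.
\end{equation}

The following two theorems are needed only for the case of equality.

\begin{theorem}[B\"acklund's theorem, see \cite{Olver}]
\label{thm:back}
Let $l\ge1$. A local diffeomorphism in the variables $(t,x_0,\ldots,x_l)$ that
preserves the Pfaffian system $\{dx_j-x_{j+1}dt:\ j<l\}$ is the prolongation of
a point transformation of $(t,x_0)$ if $m\ge2$, and of a contact
transformation of $(t,x_0,x_1)$ if $m=1$.
\end{theorem}

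Let $(V,\omega)$ be a symplectic vector space, $\mathfrak h=V\oplus\R$ its
Heisenberg algebra, and $G_0$ a closed group of conformally symplectic maps of
$V$, with Lie algebra $\mathfrak g_0$. On a contact manifold, consider the
conformally symplectic isomorphisms from $V$ to the contact hyperplanes. A
\emph{$G_0$-structure} is a reduction of this bundle to $G_0$, and its elements
are called \emph{frames}.

\begin{theorem}[Curvature of a $G_0$-structure {\cite{Morimoto},
\cite[Theorem~4.12]{Cap}}]
\label{thm:cartan}
Suppose that the tensor representations of $G_0$ are completely reducible and
that the first Tanaka prolongation of $(\mathfrak h,\mathfrak g_0)$ is zero.
Then every $G_0$-structure has a canonical Cartan connection. Its curvature
$\kappa$ is a function on frames, with values in a finite-dimensional
$G_0$-module, such that $\kappa(ua)=a^{-1}\kappa(u)$. It is preserved by
isomorphisms, and it vanishes identically if and only if the structure is
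locally isomorphic to the left-invariant one on the Heisenberg group.
\end{theorem}

Complete reducibility provides the invariant normalization condition required
in \cite{Cap}. The connection is obtained by finitely many differentiations and
linear algebra, so $\kappa$ depends continuously on the structure in the
$C^\infty$ topology.


\section{Main results}
\label{sec:main}

We first say which symmetries are counted.

\begin{definition}[Symmetry of problem \eqref{Hn}]
\label{def:sym}
Given functions $T,X,Z$, put $X_0=X$ and $X_j=DX_{j-1}-x_jDT$. The triple
$(T,X,Z)$ is a \emph{symmetry} if
\begin{equation}
\label{inv}
DZ=L_tT+\sum_{j=0}^nL_{x_j}\cdot X_j+L_zZ+L\,DT .
\end{equation}
Its \emph{characteristic} is $Q=X-Tx_1$, and its \emph{order} is the order of
$Q$. The symmetries $(T,Tx_1,TL)$, which slide each curve along itself, are
\emph{trivial}. We write $\Sy_k(L)$ for the vector space of symmetries of order
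at most $k$ modulo the trivial ones.
\end{definition}

Equation \eqref{inv} is the derivative, with respect to the parameter, of the
second invariance condition of \cite{SMT}. The smooth transformations
considered there therefore have generators in $\Sy_n(L)$. Our class is wider:
we do not impose the first condition of \cite{SMT}, and we do not restrict the
order of $Z$. For classical problems $Z$ is the usual gauge term.

The next result is the Herglotz form of Noether's classical correspondence.

\begin{theorem}[Symmetries and conservation laws]
\label{thm:corr}
Let $n-1\le k\le M$ and $r=M-k$. The formula
\[
N=\sum_{j=1}^np_j\cdot D^{j-1}Q-(Z-TL)
\]
identifies $\Sy_k(L)$ with the space of functions $N$ on $\mathcal P$ such that
\begin{equation}
\label{system}
(\Gamma-L_z)N=0,\qquad \partial_{p_j}\partial_{p_1}N=0\quad(1\le j\le r).
\end{equation}
Moreover, $Q=\partial_{p_1}N$, and $\psi N$ is constant along extremals.
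\end{theorem}

\begin{proof}
Since $X_j=D^jQ+Tx_{j+1}$, equation \eqref{inv} says that
$\nabla(Z-TL)=\sum_jL_{x_j}\cdot D^jQ$. By \eqref{parts}, symmetries modulo
trivial ones correspond to pairs $(Q,N)$ with $\nabla N=-E\cdot Q$. If $Q$ has
order at most $M$, the right side has order at most $M+1$, so $N$ has order at
most $M$. By \eqref{DGamma}, the equation becomes
\[
(\Gamma-L_z)N=E\cdot(\partial_{p_1}N-Q).
\]
As $E$ is an invertible affine function of $x_{2n}$, this is equivalent to
$(\Gamma-L_z)N=0$ and $Q=\partial_{p_1}N$. Finally, $r\le n$, so the fields
$\partial_{p_1},\ldots,\partial_{p_r}$ have the same span as
$\partial_{x_{k+1}},\ldots,\partial_{x_M}$.
\end{proof}

Up to sign, $\psi N$ is the conserved quantity of \cite{SMT}. From now on we
regard $\Sy_k(L)$ as the solution space of \eqref{system}. For $k=M$ one can
locally prescribe $N$ at will on a slice $t=\text{const}$, so the local
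solutions form an infinite-dimensional space. In the rest of the paper,
\[
n-1\le k\le2n-2,\qquad r=2n-1-k\in\{1,\ldots,n\}.
\]

\begin{definition}[Equivalent problems]
\label{def:equiv}
Two problems are \emph{locally equivalent} if their equations $\dot z=L$
correspond under a local change of variables consisting of a point
transformation of $(t,x)$, or a contact transformation if $m=1$, and a new
action $\tilde z=\tilde z(t,x_0,\ldots,x_{n-1},z)$ with
$\partial\tilde z/\partial z\ne0$.
\end{definition}

Such a change preserves $\Sy_k$. Indeed, symmetries are the derivations
$T\partial_t+\sum_jX_j\cdot\partial_{x_j}+Z\partial_z$ whose commutator with
$D$ is a multiple of $D$. The characteristic is the value of $dx_0-x_1dt$ on
the derivation, and so it is multiplied by an invertible matrix of order at
most $1$. The functions of order at most $k$ are the same in both sets of
variables, because $k\ge n-1\ge1$.

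We now define the bound. Put $d_\ell=m\bigl(2n-r(\ell-1)\bigr)$ and
\[
A(n,m,k)=
\begin{cases}
\displaystyle\sum_\ell\binom{d_\ell}{\ell},& r\text{ odd},\\[3ex]
\displaystyle\sum_\ell\binom{d_\ell+\ell-1}{\ell},& r\text{ even},
\end{cases}
\]
where the sums run over $\ell\ge0$ with $d_\ell>0$. Let $r^*=r-1$ if $m=1$ and
$r$ is even, and let $r^*=r$ otherwise. Set
\begin{equation}
\label{B}
B(n,m,k)=A(n,m,k)+
\begin{cases}
2nm+2,& 3r^*\le2n,\\
1,& 3r^*>2n.
\end{cases}
\end{equation}

\begin{theorem}[Symmetries of the free problem]
\label{thm:free}
For problem \eqref{free}, the space $\W$ of polynomial solutions of
\eqref{system} has dimension $B(n,m,k)$. The solutions independent of $z$ form
a subspace of dimension $A(n,m,k)$.
\end{theorem}

\begin{proof}
Let $\Pi_d$ be the space of polynomials of degree at most $d$ in a variable
$\tau$, and let $V=\Pi_M\otimes\R^m$. An extremal is determined by a
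polynomial $q\in V$, with $x(t)=q(t)$, and by the constant
\begin{equation}
\label{zeta}
\zeta=z-\tfrac12\sum_{j=1}^np_j\cdot x_{j-1}.
\end{equation}
Thus the polynomial solutions of $\Gamma N=0$ are the polynomials $f(q,\zeta)$.
The expression
\[
\omega(q,v)=\sum_{j=1}^n\bigl(p_j(q)\cdot v^{(j-1)}-p_j(v)\cdot q^{(j-1)}\bigr)
\]
does not depend on the point at which it is evaluated, and it is a symplectic
form on $V$. For $v_t=(\tau-t)^M$ and $a\in\R^m$, evaluation at $t$ gives
\begin{equation}
\label{omega}
\omega(v_ta,q)=(-1)^{n-1}M!\,\ip{a}{q(t)}.
\end{equation}
Let $V_t^i$ consist of the elements of $V$ that vanish at $t$ to order at least
$2n-i$. It is spanned by the $\partial_t^jv_ta$ with $j<i$, and $V^n_t$ is
Lagrangian. Put
\[
\partial^\pm_v=\partial_v\pm\tfrac12\omega(q,v)\,\partial_\zeta\qquad(v\in V).
\]
Then $[\partial_v^+,\partial_w^+]=\omega(v,w)\partial_\zeta$ and
$[\partial_v^+,\partial_w^-]=0$. By \eqref{zeta}, the constant combinations of
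$\partial_{p_1},\ldots,\partial_{p_i}$ at time $t$ are the fields
$\partial_v^+$ with $v\in V_t^i$. Therefore
\begin{equation}
\label{W}
\W=\{f:\ \partial_v^+\partial_w^+f=0
\text{ for all }t\in\R,\ v\in V_t^1,\ w\in V_t^r\}.
\end{equation}
This space is graded by $\deg q=1$, $\deg\zeta=2$, and is stable under
$\partial_\zeta$ and all $\partial_v^-$. We compute the kernel and the image of
$\partial_\zeta=\partial_z$ on $\W$.

\emph{Step 1: the kernel.} To a form $f(q)$ of degree $\ell$ associate
\[
K(t_1,\ldots,t_\ell)=d^\ell f(v_{t_1}a_1,\ldots,v_{t_\ell}a_\ell),
\]
regarded as a polynomial with values in the multilinear forms of
$a_1,\ldots,a_\ell$. This is a bijection onto the polynomials that have degree
at most $M$ in each $t_i$ and are symmetric in the pairs $(t_i,a_i)$. Write
$t_{ij}=t_i-t_j$. Condition \eqref{W} says that $t_{12}^r$ divides $K$, or
equivalently that $\prod_{i<j}t_{ij}^r$ does. The quotient is an arbitrary
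polynomial of degree at most $M-r(\ell-1)$ in each variable, symmetric for
even $r$ and antisymmetric for odd $r$. It therefore ranges over
$S^\ell\R^{d_\ell}$ or $\Lambda^\ell\R^{d_\ell}$. Summing over $\ell$ gives
$A(n,m,k)$.

\emph{Step 2: the possible images.} Let $f\in\W$ and $h=\partial_\zeta f$. For
$v=v_ta$ and $w=v_sb$ we have
\[
0=[(\partial_v^+)^2,(\partial_w^+)^2]f
=2\omega(v,w)(\partial_v^+\partial_w^++\partial_w^+\partial_v^+)h .
\]
By \eqref{omega}, $\omega(v,w)\ne0$ for a dense set of $(t,s,a,b)$. The vectors
$v_ta$ span $V$, so
$\partial_v^+\partial_w^+h=\frac12\omega(v,w)h_\zeta$ for all $v,w\in V$.
Computing $\partial_v^+\partial_w^+\partial_v^+h$ in two ways gives
\[
\omega(v,w)\,\partial_v^+h_\zeta=-\tfrac12\omega(v,w)\,\partial_v^+h_\zeta .
\]
Hence $h_\zeta$ is constant, and then $h$ is affine in $(q,\zeta)$. So
$\partial_\zeta\W$ is a graded subspace of $\R\oplus V^*\oplus\R\zeta$, a space
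of dimension $2nm+2$. It contains $1$, because $\zeta\in\W$. If it contains
$\zeta$, it contains all $\partial_v^-\zeta$ and is the whole space. It remains
to prove that it contains $\zeta$ if $3r^*\le2n$, and no nonzero linear form
if $3r^*>2n$.

The space $\W$ depends only on
\[
\Rel=\operatorname{span}\{v\cdot w:\ t\in\R,\ v\in V_t^1,\ w\in V_t^r\}
\subset S^2V.
\]
For $m=1$, the annihilator of $\Rel$ consists of the symmetric polynomials
$K(t_1,t_2)$ divisible by $t_{12}^r$. These vanish to even order on the
diagonal, so $r$ and $r^*$ give the same $\Rel$. We may thus assume $r=r^*$.

\emph{Step 3: the case $3r\le2n$.} For a quartic form $f_4(q)$, we have
$\zeta^2+f_4\in\W$ if and only if
$\partial_v\partial_wf_4=-\frac12\omega(q,v)\omega(q,w)$ for the pairs $v,w$ in
\eqref{W}. Up to a nonzero constant factor, we need a polynomial $K$ as in
Step~1 with
\begin{equation}
\label{quartic}
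K\equiv(t_{13}t_{24})^M\ip{a_1}{a_3}\ip{a_2}{a_4}
+(t_{14}t_{23})^M\ip{a_1}{a_4}\ip{a_2}{a_3}\pmod{t_{12}^r}.
\end{equation}
Let $h$ be the polynomial of degree $2r-1$ with $h(0)=1$, $h(1)=-1$ and $h'(s)$
proportional to $s^{r-1}(1-s)^{r-1}$. Then $h(1-s)=-h(s)$ and
$h\equiv1\pmod{s^r}$. Define
\[
K_{12|34}=(t_{12}t_{34})^M\,h\!\left(\frac{t_{13}t_{24}}{t_{12}t_{34}}\right).
\]
This is a polynomial of degree at most $M$ in each variable. Since $M$ is odd
and $t_{12}t_{34}=t_{13}t_{24}-t_{14}t_{23}$, it depends only on the partition
$12|34$. It is divisible by $t_{12}^r$, because $M-(2r-1)\ge r$. It is
congruent to $(t_{12}t_{34})^M$ modulo $t_{13}^r$. Hence the sum of
$K_{12|34}\ip{a_1}{a_2}\ip{a_3}{a_4}$ and the analogous terms for $13|24$ and
$14|23$ is symmetric and satisfies \eqref{quartic}.

\emph{Step 4: the case $3r>2n$.} Suppose that $\zeta\,\omega(q,u)+f_3(q)\in\W$
for some $u\ne0$ and some cubic form $f_3$. The vectors $u$ for which such an
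$f_3$ exists form a subspace that is stable under translations of $\tau$, and
so under $\partial_\tau$. We may therefore take $u$ to be a nonzero constant
$c\in\R^m$. Condition \eqref{W} reads
\[
2\,d^3f_3(v,w,q)=\omega(v,q)\omega(w,c)+\omega(w,q)\omega(v,c).
\]
By \eqref{omega}, a constant multiple $K$ of the polynomial associated with
$f_3$ satisfies
\begin{equation}
\label{cubic}
K\equiv t_{13}^M\ip{a_1}{a_3}\ip{a_2}{c}+t_{23}^M\ip{a_2}{a_3}\ip{a_1}{c}
\pmod{t_{12}^r},
\end{equation}
as well as the permuted congruences. Restrict $K$ to $t_1+t_2+t_3=0$ and keep
its homogeneous part of degree $M$. The congruences still hold.

Let $m\ge2$. The three trilinear forms $\ip{a_i}{a_j}\ip{a_l}{c}$ are linearly
independent. Indeed, in a linear relation take one argument nonzero and
orthogonal to $c$, and the other two equal and generic. This shows that any two
coefficients have sum zero. Apply to $K$ a linear functional that equals $1$ on
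$\ip{a_1}{a_2}\ip{a_3}{c}$ and $0$ on the other two forms. We obtain a binary
form of degree $M$ that is congruent to $0$, $t_{12}^M$ and $-t_{12}^M$ modulo
$t_{12}^r$, $t_{13}^r$ and $t_{23}^r$, respectively. Putting $t_{12}=1$ and
$t_{13}=s$ gives a polynomial $h(s)$ of degree at most $M-r$ with
\[
h\equiv1\pmod{s^r},\qquad h\equiv-1\pmod{(s-1)^r}.
\]
Then $h'$ is a nonzero multiple of $s^{r-1}(s-1)^{r-1}$. So $2r-1\le M-r$,
which contradicts $3r>2n$.

Let $m=1$, so that $r$ is odd. Put $(\xi_1,\xi_2,\xi_3)=(t_{23},t_{31},t_{12})$.
After rescaling, \eqref{cubic} says that $K\equiv\xi_1^M-\xi_2^M$ modulo
$\xi_3^r$, and cyclically. The number $j=(3r-M-2)/2$ is an integer with
$0\le j<r$. Let
\[
\eta=\frac{(\xi_1^2+\xi_2^2+\xi_3^2)^j\,(\xi_1\,d\xi_2-\xi_2\,d\xi_1)}
{(\xi_1\xi_2\xi_3)^r}.
\]
Then $K\eta$ is a rational differential on the projective line
$\xi_1+\xi_2+\xi_3=0$, so its residues have sum zero. A permutation of the
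$\xi_i$ multiplies $\eta$ by its sign. By the congruences, the sum of the
residues is therefore six times the residue of $\xi_1^M\eta$ at $\xi_3=0$. In
the chart $\xi=(1,s-1,-s)$, this residue is the coefficient of $s^{r-1}$ in
\[
\frac{2^j(1-s+s^2)^j}{(1-s)^r}
=2^j\Bigl(1+\frac{s^2}{1-s}\Bigr)^{j}\frac1{(1-s)^{r-j}} .
\]
That coefficient is positive, a contradiction.
\end{proof}

We can now prove the first of our two main results.

\begin{theorem}[Sharp bound for problem \eqref{Hn}]
\label{thm:bound}
Let $L$ be a smooth regular Lagrangian of order $n\ge2$ on a connected domain,
and let $n-1\le k\le2n-2$. Then every $N\in\Sy_k(L)$ is determined by a finite
jet at any one point of $\mathcal P$, and
\[
\dim\Sy_k(L)\le B(n,m,k).
\]
Equality holds for problem \eqref{free}. In particular, for $m=1$ and $k=2n-2$
the maximal dimension is $F_{2n+2}+2n+2$, where $F_1=F_2=1$.
\end{theorem}

\begin{proof}
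Fix $o\in\mathcal P$, and translate time so that $t=0$ at $o$. Let a bar denote
evaluation along the extremal through $o$, and take $\psi(0)=1$. Introduce the
\emph{centred variables}
\[
\tilde x=x-\bar x(t),\qquad
\tilde z=\psi(t)\Bigl(z-\bar z(t)-\sum_{j=1}^n\bar p_j(t)\cdot\tilde x_{j-1}\Bigr).
\]
By \eqref{parts}, the new Lagrangian is
\begin{equation}
\label{centred}
\psi\Bigl(L-\bar L-\sum_{j=0}^n\bar L_{x_j}\cdot\tilde x_j
-\bar L_z\,(z-\bar z)\Bigr).
\end{equation}
The new momenta are $\psi(p_j-\bar p_j)$, and $N$ becomes $\psi N$. All of this
depends smoothly on $o$. We drop the tildes. Now $o$ is the origin, and $L$
vanishes to second order along the $t$-axis.

Give $t$, $x_j$ and $z$ the positive weights $1$, $2n-j$ and $2n+1$, and let
$\delta_\varepsilon$ be the corresponding dilation of $\mathcal P$. It
transforms $L$ into $\varepsilon^{-2n}L\circ\delta_\varepsilon$. As
$\varepsilon\to0$, this converges with all derivatives, locally uniformly, to
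the free Lagrangian $\frac12x_n\cdot g(o)x_n$. Consequently, the Taylor
expansion of each operator in \eqref{system} is the corresponding free
operator, which is homogeneous, plus terms of higher weight. Let $\mathcal D_o$
be the list of these free operators, and let $N_d$ be the part of weight $d$ in
the Taylor series of $N\in\Sy_k(L)$. We get
\begin{equation}
\label{recursion}
\mathcal D_oN_d=\text{a linear function of }N_0,\ldots,N_{d-1},
\end{equation}
with coefficients that are smooth in $o$ and independent of $N$.

By Theorem~\ref{thm:free}, there is $d_*$ such that $\mathcal D_o$ is injective
on homogeneous polynomials of each weight $d>d_*$. There it has a left inverse
that is smooth in $o$. So \eqref{recursion} expresses every $N_d$ linearly
through $N_0,\ldots,N_{d_*}$, smoothly in $o$. In the original variables, this
means that the derivatives of $N$ of order $d_*+1$ are linear combinations,
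with smooth coefficients, of those of order at most $d_*$. Thus the $d_*$-jet
of $N$ satisfies a homogeneous linear differential equation along every path.
Since $\mathcal P$ is connected, the jet at one point determines $N$.

In particular, a nonzero $N$ has a first nonzero term $N_d$ at $o$. By
\eqref{recursion}, this leading term belongs to $\W$. The graded space
associated with the weight filtration of $\Sy_k(L)$ therefore embeds in $\W$,
which proves the bound. For the free problem $\W\subset\Sy_k(L)$, so equality
holds. If $m=r=1$, then $3r\le2n$ and
$A=\sum_\ell\binom{2n+1-\ell}{\ell}=F_{2n+2}$.
\end{proof}

\begin{corollary}[Exceptional orders]
\label{cor:exc}
Let $n\ge2$. Problem \eqref{free} has a symmetry of order at most $n$ whose
characteristic depends on $z$ if and only if $n\in\{2,3\}$ or $(n,m)=(5,1)$.
\end{corollary}

\begin{proof}
We have $\Sy_n(L)=\W$ and $\partial_zQ=\partial_{p_1}\partial_zN$. By the proof
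of Theorem~\ref{thm:free}, this is nonzero for some $N$ exactly when
$3r^*\le2n$. Here $r^*=n-2$ if $m=1$ and $n$ is odd, and $r^*=n-1$ otherwise.
\end{proof}

\begin{example}
Let $L=\frac12x_n^2$. For $n=2,3,5$, the characteristics
\[
Q=z,\qquad Q=z-\tfrac25x_2x_3,\qquad Q=z-\tfrac27x_4x_5
\]
define symmetries. The respective conserved quantities are
\begin{gather*}
-x_3Q+\tfrac16x_2^3,\qquad
x_5Q-\tfrac1{10}x_3^2x_4+\tfrac15x_2x_4^2,\\
x_9Q-x_8DQ+\tfrac17x_5x_6x_7-\tfrac17x_4x_7^2-\tfrac1{21}x_6^3 .
\end{gather*}
In each case differentiation gives $DN=(-1)^{n-1}x_{2n}Q$.
\end{example}

We turn to the case of equality, and assume from now on that $n\ge3$. The proof
rests on three lemmas. The first concerns a linear system
\begin{equation}
\label{linear}
y^{(2n)}+P_1(t)y^{(2n-1)}+\cdots+P_{2n}(t)y=0,\qquad y(t)\in\R^m,
\end{equation}
on an interval $I$. Let $J$ be its solution space, let $J_t^i$ consist of the
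solutions vanishing at $t$ to order at least $2n-i$, and let
$\Rel_J\subset S^2J$ be the span of all $J_t^1\cdot J_t^r$, $t\in I$.

The operators $e_-=\partial_\tau$ and $e_+=\tau^2\partial_\tau-M\tau$ generate
the usual action of $SL_2(\R)$ on $V$. This action permutes the flags
$V_\tau^\bullet$, $\tau\in\R P^1$, and preserves $\omega$ and $\Rel$. Grade $V$
by the degree in $\tau$. The map $\iota_t\colon J\to V$ that takes the Taylor
polynomial at $t$ sends $J_t^i$ to $V_0^i$ and satisfies
\[
\dot\iota_t=(e_-+U(t))\iota_t,
\]
where $U$ has only components $U_l$ of degree $l\ge0$. Multiplying $\iota_t$ by
$\exp Y(t)$, with $Y$ of degree $l+1$, preserves these properties. It adds
$[Y,e_-]$ to $U_l$ and leaves the lower components unchanged. The kernel of
$\operatorname{ad}e_+$ is complementary to the image of
$\operatorname{ad}e_-$. So we can arrange, one degree at a time, that
\[
U=\sum_{l=0}^M\theta_l(t)\,e_+^l .
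\]
The $\theta_l$ are $m\times m$ matrices, given by universal polynomials in the
$P_i$ and their derivatives.

\begin{lemma}[Flat linear systems]
\label{lem:flat}
The following conditions are equivalent:
\begin{enumerate}
\item[(i)] $\dim\Rel_J=\dim\Rel$;
\item[(ii)] $\theta_1$ is a scalar matrix, and $\theta_l=0$ for $l\ge2$;
\item[(iii)] there are an isomorphism $u\colon V\to J$ and an immersion
$\tau\colon I\to\R P^1$ with $u(V^i_{\tau(t)})=J_t^i$ for all $i$ and $t$.
\end{enumerate}
\end{lemma}

We call such a system \emph{flat}. The space $J_t^M$ is the kernel of
evaluation at $t$. So wherever $\tau(t)$ is finite, (iii) gives
\begin{equation}
\label{frame}
u(q)(t)=\Phi(t)\,q(\tau(t)),\qquad\Phi(t)\in GL_m(\R).
\end{equation}

\begin{proof}
If (ii) holds, then $\iota_t=\gamma(t)\iota_{t_0}$ for a curve $\gamma$ in
$SL_2\times GL_m$. Take $u=\iota_{t_0}^{-1}$, and define $\tau$ by
$\gamma(t)^{-1}V_0^\bullet=V^\bullet_{\tau(t)}$. This is an immersion, because
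$e_-$ moves the flag $V_0^\bullet$ and $U$ fixes it. Thus (iii) holds.
Condition (iii) implies (i), because any arc of flags already spans $\Rel$.

Assume (i). Let $\Rel'$ be an $SL_2$-invariant complement of $\Rel$ in $S^2V$.
The space $\Rel$ is spanned by the vectors $e_-^is$, with $s$ a homogeneous
element of $V_0^1\cdot V_0^r$. The bundle $\iota_t\Rel_J$ contains each such
$s$, and its sections are stable under $d/dt-e_--U$. Hence it has sections
equal to $e_-^is$ plus terms of higher degree. By (i), it is the graph of a map
$\phi(t)\colon\Rel\to\Rel'$ that strictly raises the degree. Write the action
of $U$ on $\Rel\oplus\Rel'$ in blocks $U^{ab}$, $a,b\in\{0,1\}$. Stability of
the graph means that
\[
\dot\phi=[e_-,\phi]+U^{10}+U^{11}\phi-\phi U^{00}-\phi U^{01}\phi .
\]
Suppose that the components of $\phi$ of degree at most $l$ vanish identically.
This is true for $l=0$. The part of degree $l$ of the equation is then
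$[e_-,\phi_{l+1}]+U_l^{10}=0$. The element $U_l^{10}$ is annihilated by $e_+$,
and in a finite-dimensional $\mathfrak{sl}_2$-module
$\ker e_+\cap\operatorname{im}e_-=0$. So both terms vanish. As $e_-$ is
injective in positive degree, $\phi_{l+1}=0$. By induction, every
$\theta_le_+^l$ preserves $\Rel$. Applying $(\operatorname{ad}e_-)^{2l}$, we
see that $\theta_le_-^l$ preserves $\Rel$ too.

Fix $l\ge1$ and write $\theta=\theta_l(t)$. Represent
$(e_-^i\tau^M)a\otimes(e_-^j\tau^M)b$ by $\alpha^i\beta^j\,a\otimes b$, so that
$e_-$ acts as multiplication by $\alpha+\beta$. The part of $\Rel$ of degree
$d\le M$ in $(\alpha,\beta)$ consists of all symmetric tensors if $d<r$, and of
those divisible by $(\alpha+\beta)^{d-r+1}$ otherwise. Let $d$ be the largest
even integer not exceeding $\min(r-1,M-l)$. Applying $\theta e_-^l$ to
$(\alpha\beta)^{d/2}a\otimes a\in\Rel$ shows that
\[
\alpha^l\,\theta a\otimes a+\beta^l\,a\otimes\theta a
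\]
is divisible by $(\alpha+\beta)^\nu$, where
$\nu=d+l-r+1\ge\min(l,k+1)-1$. Recall that $k\ge2$.

If $l\ge3$, then $\nu\ge2$, which forces $\theta a=0$. If $l=2$, then $\nu\ge1$,
so $\theta a\otimes a+a\otimes\theta a=0$, and again $\theta a=0$. If $l=1$ and
$r$ is odd, then $\nu=1$, so $\theta a\otimes a=a\otimes\theta a$ and $\theta$
is scalar. If $l=1$ and $r$ is even, apply $\theta e_-$ to
$(\alpha\beta)^{r/2-1}(\alpha-\beta)(a\otimes b-b\otimes a)$ instead.
Divisibility by $\alpha+\beta$ gives $\theta a\cdot b=\theta b\cdot a$ in
$S^2\R^m$ for all $a,b$, so $\theta$ is scalar. This proves (ii).
\end{proof}

Along an extremal, let $L^{(2)}$ be the limit of
$\varepsilon^{-2}L(t,\varepsilon y_0,\ldots,\varepsilon y_n,\varepsilon^2z)$ in
centred variables. By \eqref{centred}, in terms of the original Lagrangian,
\begin{equation}
\label{accessory}
L^{(2)}=\tfrac12\psi\,\overline{\operatorname{Hess}L}\,
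\Bigl[y_0,\ldots,y_n,\ \sum_{j=1}^n\bar p_j\cdot y_{j-1}\Bigr],
\end{equation}
where the Hessian in $(x_0,\ldots,x_n,z)$ is regarded as a quadratic form. The
Euler--Lagrange equation of $L^{(2)}$ is the \emph{Jacobi equation}. It can be
written in the form \eqref{linear}, and we call the extremal flat if this
system is flat. By (ii), flatness of all extremals passes to regular
$C^\infty$ limits of Lagrangians.

\begin{lemma}[Extremals in the case of equality]
\label{lem:max}
If $\dim\Sy_k(L)=B(n,m,k)$, then all extremals are flat.
\end{lemma}

\begin{proof}
Use centred variables along a short arc of an extremal. Give $t$, $x_j$ and $z$
the degrees $0$, $1$ and $2$. By Theorem~\ref{thm:bound}, every nonzero
$N\in\Sy_k(L)$ has a first nonzero homogeneous Taylor term along the arc.
Passing to the limit that defines $L^{(2)}$ shows that this term lies in
$\Sy_k(L^{(2)})$. So the homogeneous parts of $\Sy_k(L^{(2)})$ have total
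dimension at least $B(n,m,k)$. Taking leading terms at a point, as in
Theorem~\ref{thm:bound}, preserves the present degree. Hence each homogeneous
part has dimension at most that of the corresponding part of $\W$, and equality
must hold in every degree.

By \eqref{parts}, the function \eqref{zeta} is conserved for $L^{(2)}$, and its
characteristic is $-x_0/2$. In an element of degree $2$, the coefficient of $z$
is constant. The part of degree $2$ is thus the direct sum of $\R\zeta$ and
the space of quadratic forms on $J$ that annihilate $\Rel_J$. The same
description holds for $\W$, with $\Rel$ in place of $\Rel_J$. This gives
condition (i) of Lemma~\ref{lem:flat}.
\end{proof}

\begin{lemma}[Normal form in the case of equality]
\label{lem:normal}
If $\dim\Sy_k(L)=B(n,m,k)$, then near each point, after a change of the action,
\begin{equation}
\label{normal}
L=\tfrac12x_n\cdot g\,x_n+b\cdot x_n+c,
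\end{equation}
where $g,b,c$ have order at most $n-1$ and $g$ is independent of $z$.
\end{lemma}

\begin{proof}
The hypothesis passes to connected open subsets and to equivalent problems, so
Lemma~\ref{lem:max} applies to these. It suffices to show that $g$ is
independent of $x_n$ and that $g_z$ is a scalar multiple of $g$. For then,
locally, $g=\lambda g^0$ with $\lambda>0$ and $g^0_z=0$, and the action
$\tilde z=\int dz/\lambda$ gives \eqref{normal}.

\emph{The case $m\ge2$.} A substitution $y=\Psi(t)\tilde y$ that removes $P_1$
from \eqref{linear} replaces $P_2$ by $\Psi^{-1}\Theta\Psi$, where
\[
\Theta=P_2-\tfrac M2\dot P_1-\tfrac M{4n}P_1^2 .
\]
By \eqref{frame}, a flat system can be reduced by such a substitution to $m$
copies of one scalar equation. So $\Theta$ is a scalar matrix. Write
\[
2L^{(2)}=y_n\cdot H_0y_n+2y_n\cdot H_1y_{n-1}+2y_n\cdot H_2y_{n-2}
+y_{n-1}\cdot H_3y_{n-1}+\cdots,
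\]
where the omitted terms contain at most $2n-3$ derivatives in total. By
\eqref{accessory},
\[
H_0=\psi g,\quad H_1=\psi(L_{x_nx_{n-1}}+L_{x_nz}p_n^T),\quad
H_2=\psi(L_{x_nx_{n-2}}+L_{x_nz}p_{n-1}^T),
\]
and $H_3/\psi$ has order at most $n$. The Jacobi equation has
\begin{align*}
H_0P_1&=n\dot H_0+H_1-H_1^T,\\
H_0P_2&=\tbinom n2\ddot H_0+n\dot H_1-(n-1)\dot H_1^T+H_2+H_2^T-H_3 .
\end{align*}
Therefore
\begin{equation}
\label{Theta}
H_0\Theta=-\tfrac{n^2}2\ddot H_0+\tfrac12(\dot H_1+\dot H_1^T)+H_2+H_2^T-H_3
+\tfrac M2\dot H_0P_1-\tfrac M{4n}H_0P_1^2 .
\end{equation}
After division by $\psi$, this is a matrix function on $\mathcal P$ that is
everywhere a scalar multiple of $g$. Since $n\ge3$, the variable $x_{n+2}$ is a
coordinate on $\mathcal P$, and it occurs only in $\ddot H_0$. Differentiating
in it gives $\partial g_{ij}/\partial x_n^l=g_{ij}\mu_l$ for some functions
$\mu_l$. The left side is symmetric in $i,j,l$, so $(m-1)\mu_l=0$. Thus $g$ is
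independent of $x_n$.

Now $\dot H_0/\psi=Dg-L_zg$ and $P_1$ have order at most $n$. Divide
\eqref{Theta} by $\psi$, and differentiate in $x_{n+1}$ and then in $x_n$, both
times in a direction $w$. The term $\frac12(\dot H_1+\dot H_1^T)$ contributes
$(g_zw)(gw)^T+(gw)(g_zw)^T$. The term $H_2+H_2^T$ contributes the opposite,
because $\partial p_{n-1}/\partial x_{n+1}=-g$. What remains is
\[
-\tfrac{n^2}2\bigl((w\cdot gw)\,g_z-(w\cdot g_zw)\,g\bigr),
\]
and it must be a multiple of $g$. Hence so is $g_z$.

\emph{The case $m=1$.} Only independence of $x_n$ needs proof. Translate $t$
and $z$, and subtract from $x$ a polynomial of degree less than $n$, so that
the given point of $\Omega$ is $(0,\ldots,0,w,0)$. The equivalent Lagrangians
\[
L(\varepsilon t,\varepsilon^nx_0,\ldots,\varepsilon x_{n-1},x_n,\varepsilon z)
\]
converge to $\Lambda(x_n)=L(0,\ldots,0,x_n,0)$, whose extremals are therefore
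flat. As $n\ge3$, one of them satisfies $\Lambda'(x_n(t))=\Lambda'(w)+t^2$ for
small $t$. Its Jacobi equation is $(h\,y^{(n)})^{(n)}=0$, with the even
function $h(t)=\Lambda''(x_n(t))$. We show that $h$ is constant, which gives
$\Lambda'''(w)=0$.

The solution space $J$ contains $1,t,\ldots,t^{n-1}$. By \eqref{frame},
$J=\Pi_M/\rho$ for a polynomial $\rho(\tau)\in\Pi_M$, and $t$ is a rational
function of $\tau$. Since $t^{n-1}$ is a quotient of two elements of $\Pi_M$,
this function has degree at most $M/(n-1)<3$. The space $J$ is also invariant
under $t\mapsto-t$. So $\tau(-t)$ and its $M$th power are quotients of elements
of $\Pi_M$, and $\tau(-t)$ is a M\"obius function of $\tau(t)$. This involution
fixes $\tau(0)$. After a M\"obius change of $\tau$ we may assume that
$\tau(-t)=-\tau(t)$ and $\dot\tau(0)=1$. Then
\[
t=\frac{\tau}{1+\sigma\tau^2}
\]
for a constant $\sigma$. Multiplication by $\rho(\tau)/\rho(-\tau)$ preserves
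$\Pi_M$, and $\rho(0)\ne0$, so $\rho$ is even.

The identity $(d/dt)^nJ=h^{-1}\operatorname{span}(1,\ldots,t^{n-1})$ holds
between spaces of rational functions of $\tau$, which we complexify. Consider a
point of the Riemann sphere where $t$ is finite and is a local coordinate.
There the orders of the nonzero elements of $(d/dt)^nJ$ are $n$ consecutive
integers. So $J$ cannot contain elements of both orders $-1$ and $n$ at this
point, since their $n$th derivatives have orders $-n-1$ and $0$.

If $\sigma\ne0$, then $(1+\sigma\tau^2)^{n-1}$ divides the even polynomial
$\rho$, so $\deg\rho=2n-2$. At $\tau=\infty$ the orders in $J$ are then
$-1,\ldots,2n-2$, which is impossible. Hence $\sigma=0$ and $\deg\rho\le n$. A
root of $\rho$ would be nonzero and have multiplicity $\mu\le n/2$. The orders
in $J$ at that root would be $-\mu,\ldots,M-\mu$, which is again impossible.
So $\rho$ is constant, $J=\Pi_M$, and $h$ is constant.
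\end{proof}

We are ready for the second main result.

\begin{theorem}[Case of equality for problem \eqref{Hn}]
\label{thm:rigid}
Let $L$ be a smooth regular Lagrangian of order $n\ge3$ on a connected domain.
If $\dim\Sy_k(L)=B(n,m,k)$ for one $k$ with $n-1\le k\le2n-2$, then near every
point the problem is equivalent to a free problem \eqref{free}. Conversely, on
a connected domain of such an equivalence, equality holds for all these $k$.
\end{theorem}

\begin{proof}
The converse follows from Theorem~\ref{thm:bound}. For the direct statement we
work locally, with $L$ in the form \eqref{normal}. This formula defines $L$ for
all $x_n$. The matrices $\theta_l$ are polynomials in $x_n,\ldots,x_M$, so the
extremals of the extended Lagrangian are still flat.

\emph{Step 1: a structure on the space of extremals.} Let $\mathcal C$ be the
local quotient of $\mathcal P$ by $\Gamma$. The form
\[
\vartheta=dz-L\,dt-\sum_{j=1}^np_j\cdot(dx_{j-1}-x_j\,dt)
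\]
vanishes on $\Gamma$, and its Lie derivative along $\Gamma$ is
$L_z\vartheta$. It thus defines a contact structure on $\mathcal C$. Centred
variables show that the contact hyperplane at an extremal is the solution space
$J$ of its Jacobi equation. The subspaces $J_t^n$ are Lagrangian.

Pull back the symplectic form of $J$ by the map $u$ of
Lemma~\ref{lem:flat}. Its value on $(v_{t_1}a,v_{t_2}b)$ is a polynomial whose
derivatives $\partial_{t_1}^i\partial_{t_2}^j$, $i,j<n$, vanish on the
diagonal. So it is $t_{12}^M$ times a nondegenerate symmetric form in $(a,b)$.
Composing $u$ with an element of $GL_m$, we can make it conformally symplectic
for a fixed form $\ip{\cdot}{\cdot}$. This can be done smoothly near a point of
$\mathcal C$, because $\iota_t$ is smooth.

Call these conformally symplectic maps $u$ frames. An automorphism of $V$ of
the form \eqref{frame} has a M\"obius function $\tau$, because $\tau$ and
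$\tau^M$ are quotients of elements of $\Pi_M$. If $\tau$ is the identity, then
$\Phi$ is constant. The frames therefore form a $G_0$-structure, where $G_0$ is
generated by $GL_2(\R)$ and the linear conformal group of $\ip{\cdot}{\cdot}$.
The tensor representations of this group are completely reducible. For the free
problem the contact hyperplanes are spanned by the fields $\partial_v^+$, and
we get the left-invariant structure on the Heisenberg group.

We check that the first prolongation is zero. Identify polynomial contact
vector fields on the Heisenberg group with their Hamiltonians $f(q,\zeta)$.
Then $\mathfrak g_0$ is spanned by $\zeta$ and the forms $\omega(Yq,q)$, with
$Y$ in the sum of $\mathfrak{sl}_2$ and the orthogonal algebra. The first
prolongation consists of the $f$ of degree $3$ with
$\partial_{v'}^-f\in\mathfrak g_0$ for all $v'\in V$. Let $v\in V_t^1$ and
$w\in V_t^n$. Since $YV_t^1\subset V_t^2\subset V_t^n$, the operator
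$\partial_v^+\partial_w^+$ annihilates $\mathfrak g_0$. So the linear form
$\partial_v^+\partial_w^+f$ is annihilated by all $\partial^-_{v'}$, and is
zero. Thus $f$ lies in the space \eqref{W} for $r=n$. In that case $d_3=0$, and
$3r^*>2n$ because $n\ge3$. By the proof of Theorem~\ref{thm:free}, $f=0$.
Hence Theorem~\ref{thm:cartan} applies.

\emph{Step 2: the curvature vanishes.} Fix an extremal, a frame $u$ at it, and
a time $t_0$ at which $\tau_0=\tau(t_0)$ is finite. By translations and
subtraction of a polynomial of degree less than $n$, arrange that
$t=x_0=\cdots=x_{n-1}=z=0$ at the corresponding point $o\in\mathcal P$. The
dilation
\[
t\mapsto\varepsilon^2t,\qquad x_j\mapsto\varepsilon^{M-2j}x_j,\qquad z\mapsto z
\]
transforms \eqref{normal} into
\[
L_\varepsilon=\tfrac12x_n\cdot g\,x_n+\varepsilon\,b\cdot x_n+\varepsilon^2c,
\]
with $g,b,c$ evaluated at
$(\varepsilon^2t,\varepsilon^Mx_0,\ldots,\varepsilon x_{n-1},z)$. Since $g_z=0$,
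the Lagrangians $L_\varepsilon$ converge smoothly to a free one. Their
$G_0$-structures, taken on the slice $t=0$, converge as well. The point
corresponding to $o$ has coordinates $\varepsilon^{2j-M}x_j(o)$ for $j\ge n$,
and so tends to the origin.

Define $a_\varepsilon\in SL_2(\R)$ by
$(a_\varepsilon q)(\tau)=\varepsilon^Mq\bigl(\varepsilon^{-2}(\tau-\tau_0)\bigr)$.
By \eqref{frame}, the frame $ua_\varepsilon$ corresponds under the dilation to
\[
q\longmapsto\Phi(\varepsilon^2t)\,
q\bigl(\varepsilon^{-2}(\tau(\varepsilon^2t)-\tau_0)\bigr).
\]
This converges to the frame $q\mapsto\Phi(0)q(\dot\tau(0)t)$ of the free
problem, whose curvature is zero. Therefore
$a_\varepsilon^{-1}\kappa(u)=\kappa(ua_\varepsilon)\to0$.

Decompose the module in which $\kappa$ takes its values into irreducible
$SL_2$-modules $\Pi_d$, and let $\chi\in\Pi_d$ be a component of $\kappa(u)$.
We have shown that
\[
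\varepsilon^{-d}\chi(\tau_0+\varepsilon^2\tau)\longrightarrow0 ,
\]
so $\chi(\tau_0)=0$. When $t_0$ varies, $\tau_0$ fills an interval and $\chi$
stays the same. Hence $\chi=0$, and $\kappa$ vanishes identically.

\emph{Step 3: the change of variables.} By Theorem~\ref{thm:cartan},
$\mathcal C$ is locally isomorphic to the space of extremals of a free problem.
The isomorphism sends the flag $J_t^\bullet$ to a flag
$V^\bullet_{\tilde t}$. After composition with an element of $SL_2$, we may
assume that $\tilde t$ is finite. It has nonzero derivative along extremals, so
we obtain a local diffeomorphism of phase spaces. This map sends extremals to
extremals and preserves the distribution
\[
\mathcal F=\operatorname{span}(\Gamma,\partial_{x_n},\ldots,\partial_{x_M}),
\]
which is the inverse image of $J_t^n$.

Brackets of sections of $\mathcal F$ add the fields
$\partial_{x_{n-1}}+p_n\partial_z$. One more bracket with $\mathcal F$ adds
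$\partial_z$, by regularity, and $\partial_{x_{n-2}}$. The resulting
distribution is the kernel of the forms $dx_j-x_{j+1}dt$, $j<n-2$. Its Cauchy
characteristics are tangent to the fibres of the projection to
$(t,x_0,\ldots,x_{n-2})$ and span their tangent spaces. So our map covers a
transformation as in Theorem~\ref{thm:back}, with $l=n-2\ge1$. Since extremals
go to extremals, all of $\tilde x_1,\ldots,\tilde x_M$ are given by
prolongation of the point or contact transformation that this theorem provides.

Finally, let $\tilde L$ be the free Lagrangian. The form
$d\tilde z-\tilde L\,d\tilde t$ vanishes on $\mathcal F$, and $\tilde t$ has
order at most $1$. Hence $\tilde z$ has order at most $n-1$, and
$D\tilde z=\tilde L\,D\tilde t$. No other new coordinate involves $z$, so
$\partial\tilde z/\partial z\ne0$. This is an equivalence in the sense of
Definition~\ref{def:equiv}.
\end{proof}

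\begin{remark}
Theorem~\ref{thm:rigid} fails for $n=2$. The equation $\dot z=\ddot x^{1/3}$
has $14$ internal symmetries \cite{DZ2}, so it attains $B(2,1,2)$. It is not
equivalent to a free problem, because the changes in
Definition~\ref{def:equiv} preserve rational dependence on $\ddot x$.
\end{remark}

The same arguments apply to the classical calculus of variations.

\begin{corollary}[Classical problems]
Let $L$ be smooth, regular and independent of $z$ on a connected domain, with
$n\ge2$ and $n-1\le k\le2n-2$. The characteristics of order at most $k$ of the
symmetries $(T,X,Z)$ that do not involve $z$ form a space of dimension at most
$A(n,m,k)-1$. For $m=1$ and $k=2n-2$ this number is $F_{2n+2}-1$. The free
problem attains the bound, and for $n\ge3$ every problem that attains it is
locally equivalent to a free one.
\end{corollary}

\begin{proof}
These symmetries correspond to the $N\in\Sy_k(L)$ with $N_z=0$. If $Q=0$, then
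$DN=0$ identically, and $N$ is constant. Centring and taking leading terms
preserve independence of $z$, so the bound and its sharpness follow as in
Theorem~\ref{thm:bound}. In the case of equality, the proof of
Lemma~\ref{lem:max} applies to the elements independent of $z$ and shows that
all extremals are flat. Lemma~\ref{lem:normal} now needs no change of the
action, and it and Theorem~\ref{thm:rigid} use the hypothesis only through
flatness.
\end{proof}


\section{Conclusion}
\label{sec:conc}

For smooth regular Herglotz problems of order $n\ge2$, Noether's theorem yields
only finitely many linearly independent conservation laws from symmetries of
order less than $2n-1$. We found the exact maximum for every number of unknowns
and every order from $n-1$ to $2n-2$. For $n\ge3$, only locally free problems
attain it. The formula places Cartan's $14$ in a Fibonacci sequence and singles
out the orders $2$, $3$ and $5$ for the scalar free problem. We have not
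classified the maximal problems for $n=2$, nor determined the sharp bounds for
symmetries of order less than $n-1$.


\end{document}
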